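# The Exact Cost of Resilience in Distributed Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator allocates shared resources to $N$ agents by broadcasting to them, while an attacker rewrites the uplink messages of an $\alpha$ fraction of the agents. Impersonated agents keep consuming, and the constraints must hold for the true consumption. Known algorithms reserve worst-case capacity and converge to a neighborhood of the resulting conservative solution. We determine how much utility any algorithm can retain in a large population. The answer depends on the number $r$ of broadcast bits per agent. For capacity constraints under which an agent can use at most $w$ equal shares, the best worst-case fraction $\rho$ of the optimum solves $\mathrm{kl}(\rho\,\|\,(1-\rho)/b)=r$, where $b=\min\{\alpha w,w-1\}$. A formula of the same form holds for general convex constraints and every $\alpha\in(0,1]$. A primal-dual algorithm with randomized acknowledgements attains it, and the converse covers all interactive algorithms. For finitely many agent types, we also characterize the optimum for each population at each rate.

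## 1 Introduction

We study $N$ agents whose decisions are coupled through their average:

$$
\begin{aligned}
\min_{\theta_i\in\mathcal C_i,\ i\in[N]}\quad&\frac1N\sum_{i=1}^NU_i(\theta_i)\\
\text{s.t.}\quad&g_t\Big(\frac1N\sum_{i=1}^N\theta_i\Big)\le0,\qquad t\in[T].
\end{aligned}\tag{1}
$$

The functions $U_i$ and $g_t$ are convex. Each $\mathcal C_i\subset\mathbb R^d$ is compact and convex and contains $0$, the agent's baseline consumption. Only agent $i$ knows $(U_i,\mathcal C_i)$.

With reliable links, a coordinator can solve (1) by broadcasting prices [3], and the broadcast need not grow more than logarithmically with $N$ [4]. Uribe, Wai and Alizadeh [1] asked what remains possible when a man-in-the-middle controls some of the uplinks. Their model has a feature that is absent from Byzantine learning. An agent behind a compromised uplink is honest, hears the broadcast, and puts a physical load on the system that the coordinator cannot see.

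This paper finds the optimal performance in that model. The feature that creates the difficulty also gives the remedy. An impersonated agent can learn from the broadcast that it was not heard, and can then hold back. How reliably it learns this is limited by the length of the broadcast, and we compute the resulting trade-off exactly.

The closest earlier results are [1] and its journal version [2]. Against a fixed set of compromised uplinks and for $\alpha<1/2$, they combine robust mean estimation with a worst-case reserve. They prove convergence to a neighborhood of the saddle point of a regularized, tightened problem. Neighborhood guarantees are also known for peer-to-peer networks [5, 6], and a trade-off between nominal and compromised performance has been studied for learning in set-cover games [7]. Broadcast length as a complexity measure, without an attacker, is the coordination complexity of Cummings et al. [4]. We know of no earlier characterization of the utility attainable under guaranteed feasibility in the model of [1].

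Several of our tools are standard. Confirming a long message with a short trusted one is classical in authentication [8, 9]. The divergence between two acceptance probabilities is the known space cost of membership testing with two-sided errors [10, 11]. We also use channel simulation by rejection sampling [12], single-letter arguments from coordination theory [13], and no-regret prices against best responses [14, 15].

The paper makes three contributions. Let $w_+$ and $w_-$ be the largest load and the largest relief that one agent can contribute, measured in equal shares (see H2), and put

$$
w=w_++w_-,\quad \alpha_0=\frac{w_+-1}{w},\quad \bar\alpha=\min\{\alpha,\alpha_0\},\quad a=1+\bar\alpha w_-,\quad b=\bar\alpha w_+ . \tag{2}
$$

First, with $r$ broadcast bits per agent, the best worst-case fraction of the optimal utility is the solution $\rho^\star(r)$ of

$$
\mathrm{kl}\Big(\rho\,\Big\|\,\frac{1-a\rho}{b}\Big)=r,\qquad \frac1{a+b}\le\rho<\frac1a \tag{3}
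$$

[cf. Section 4.1]. The left side increases continuously from $0$ to $\infty$ on this interval, so the solution is unique. Under attack, our algorithm attains the same fraction of the value of the robust model of [1]. Second, if feasibility must hold with probability one, beating $1/(a+b)$ takes $\Theta(Nd)$ bits, the order needed to dictate the whole allocation [cf. Section 4.1]. Third, we determine the optimal utility of every population with finitely many types. At rate zero and for linear constraints, the optimum is supported by a tariff with a price, a minimum bill and a cap [cf. Section 4.2].

**Notations.** We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\log$ has base 2. Relative entropy and mutual information are $D(\cdot\|\cdot)$ and $I(\cdot\,;\cdot)$, and $\mathrm{kl}(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$.

### 1.1 Motivating Examples

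In congestion control and electric vehicle charging, agents only add load, so $w_-=0$. Suppose a user can draw ten equal shares of a link and one tenth of the uplinks may be compromised. The reserve in [2] then takes up the entire capacity, even if no attack occurs. Here $a=b=1$, and (3) reads $(2\rho-1)\log\frac{\rho}{1-\rho}=r$. Prices alone can guarantee half of the optimum and no more. A guarantee of 90% takes about $2.54$ bits per agent, and 99% takes about $6.50$, however many links the network has.

In a power network with local generation, $w_->0$. An attacker can then report supply that does not exist. No broadcast repairs this, which explains the ceiling $1/a$ in (3).

## 2 Primal-dual Algorithm for Resource Allocation

Define the utilities $u_i=U_i(0)-U_i$, the feasible loads $\mathcal K=\{x:g_t(x)\le0\ \forall t\}$, and the gauge $\gamma(x)=\inf\{s>0:x\in s\mathcal K\}$. We assume the following throughout.

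**H1.** For all $t$, $g_t(0)<0$. Thus $\mathcal K$ is closed and convex and contains a ball of some radius $R_0>0$ about $0$.

**H2.** Each $u_i$ is continuous and is normalized so that $|u_i|\le1$ on $\mathcal C_i$. All $\mathcal C_i$ lie in a public compact convex set $\mathcal D$. Every $x\in\mathcal D$ satisfies
$$\|x\|\le R,\qquad\gamma(x)\le w_+,\qquad\gamma(-x)\le w_-,$$
where $w_+>1$ and $w_-\ge0$.

If $w_+\le1$, the constraints are vacuous. The gauge is sublinear, $\mathcal K=\{\gamma\le1\}$, and $\gamma(x)\le\|x\|/R_0$. We call $(\mathcal K,\mathcal D)$ the *system* and $(u_i,\mathcal C_i)_{i\in[N]}$ the *instance*. We often use the concavity bound $u_i(s\theta)\ge s\,u_i(\theta)$ for $s\in[0,1]$.

Prices range over the compact convex set
$$\Lambda=\{(\lambda,\tau):0\le\tau\le1,\ \langle\lambda,x\rangle\le\tau\ \ \forall x\in\mathcal K\}.$$
By the bipolar theorem, $\max_{\Lambda}(\langle\lambda,z\rangle-\tau)=(\gamma(z)-1)_+$. Put $G_1=(1+R_0^{-2})^{1/2}$ and $G_2=(1+R^2)^{1/2}$.

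> **Algorithm 1: Price stage, with accuracy $\eta\in(0,1)$.**
>
> Set $K=\lceil(G_1G_2/\eta)^2\rceil$ and $(\lambda^{(1)},\tau^{(1)})=0$. For $k=1,\dots,K$:
>
> 1. The coordinator broadcasts a point $\tilde\lambda^{(k)}$ of a fixed grid with $\|\tilde\lambda^{(k)}-\lambda^{(k)}\|\le\eta/R$.
> 2. Agent $i$ sends a maximizer $\theta_i^{(k)}$ of $u_i(\theta)-\langle\tilde\lambda^{(k)},\theta\rangle$ over $\mathcal C_i$.
> 3. The coordinator receives $y_i^{(k)}$ and resets it to $0$ unless $y_i^{(k)}\in\mathcal D$ and $\langle\tilde\lambda^{(k)},y_i^{(k)}\rangle\le1$. It forms $z^{(k)}=\frac1N\sum_iy_i^{(k)}$.
> 4. The next pair is the projection onto $\Lambda$ of $(\lambda^{(k)},\tau^{(k)})+\frac{G_1}{G_2\sqrt K}(z^{(k)},-1)$.
>
> Let bars denote averages over $k$. The coordinator broadcasts the largest multiple $\sigma$ of $\eta$ not exceeding $1/\max\{1,\gamma(\bar z)\}$. Agent $i$ forms its *claim* $c_i=\sigma\bar\theta_i\in\mathcal C_i$. The coordinator records $\hat c_i=\sigma\bar y_i\in\mathcal D$.

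The number of bits broadcast does not depend on $N$. Points of $\Lambda$ have norm at most $G_1$, and $\|(z^{(k)},-1)\|\le G_2$. The regret bound $G_1G_2\sqrt K$ for online gradient ascent therefore gives the following.

**Fact 1** [14]. *For every sequence of received messages,*
$$\frac1K\sum_{k=1}^K\big(\langle\lambda^{(k)},z^{(k)}\rangle-\tau^{(k)}\big)\ge(\gamma(\bar z)-1)_+-\eta .$$

## 3 Problem Formulation

**Communication Model.** An algorithm proceeds in rounds. Agents send messages of arbitrary length to the coordinator, and the coordinator broadcasts to all agents. The parties have independent random tapes, and agent $i$'s tape $\omega_i$ takes finitely many values. As in [1, 2], there are no pre-shared secret keys.

The *transcript* $M$ is everything that the agents receive. The algorithm *broadcasts $B$ bits* if $M$ takes at most $2^B$ values. At the end, agent $i$ implements a point $\theta_i\in\mathcal C_i$ determined by $(u_i,\mathcal C_i)$, $\omega_i$ and $M$. Only this final allocation is physically implemented.

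**Attack Model.** Fix $\alpha\in(0,1]$. The attacker selects $\mathcal A\subset[N]$ with $|\mathcal A|\le\alpha N$ and replaces the messages of these agents arbitrarily. It knows the instance, the agents' tapes and all past broadcasts, but cannot predict the coordinator's coins. The broadcast is trustworthy, and every agent follows the algorithm. Let $\mathcal H=[N]\setminus\mathcal A$.

An algorithm is *$\delta$-safe* if, for every instance and every attack,
$$\Pr\Big[\frac1N\sum_{i=1}^N\theta_i\in\mathcal K\Big]\ge1-\delta .$$
The sum includes the true consumption of the agents in $\mathcal A$.

**Robust Optimization Model.** Write $\mathcal U_{\mathcal H}(\theta)=\frac1N\sum_{i\in\mathcal H}u_i(\theta_i)$. We compare with two planners who know $\mathcal A$:

$$
\begin{aligned}
J_{\rm rob}&=\max\Big\{\mathcal U_{\mathcal H}(\theta):\theta_i\in\mathcal C_i,\ \ \tfrac1N\Big(\sum_{i\in\mathcal H}\theta_i+\sum_{j\in\mathcal A}y_j\Big)\in\mathcal K\ \ \forall y_j\in\mathcal D\Big\},\\
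J_{\rm del}&=\max\Big\{\mathcal U_{\mathcal H}(\theta):\theta_i\in\mathcal C_i,\ \ \tfrac1N\sum_{i\in\mathcal H}\theta_i\in\mathcal K\Big\}.
\end{aligned}
$$

The first is the robust model of [1, Section 3], with the public set $\mathcal D$ in place of the private sets $\mathcal C_j$. It equals $-\infty$ when infeasible. If the $\mathcal C_j$ are public, testing $y_j^{(k)}\in\mathcal C_j$ in Algorithm 1 gives the same guarantees for the model exactly as stated in [1]. The second planner deletes the attacked agents and reserves nothing for them. Our benchmark is
$$J(\mathcal A)=\max\{J_{\rm rob},\ J_{\rm del}-|\mathcal A|/N\}.$$
Thus $J(\emptyset)=\mathrm{OPT}$, the optimal average utility in (1). When $w_-=0$, deleting agents preserves feasibility, so $J(\mathcal A)\ge\mathrm{OPT}-2|\mathcal A|/N$ for any $w_+$ and $d$.

**Lemma 1.** *Under every attack, Algorithm 1 yields $c_i=\hat c_i$ for all $i\in\mathcal H$, and*
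$$\frac1N\sum_{i=1}^N\hat c_i\in\mathcal K,\qquad \mathcal U_{\mathcal H}(c)\ge J(\mathcal A)-4\eta .$$

The recorded claims are therefore feasible and nearly optimal. It remains to deal with attacked agents whose true claims differ from the recorded ones.

## 4 Robust Distributed Resource Allocation

Partition $\mathcal D$ into finitely many cells so that $\gamma(x-y)\le\eta$ whenever $x$ and $y$ share a cell. Cubes of side $\eta R_0/\sqrt d$ suffice. The usual volume argument, applied to the seminorm $\max\{\gamma(x),\gamma(-x)\}$, gives a partition with at most $(1+4w/\eta)^d$ cells.

Let $\mathcal L$ be the set of cell labels, and let $\ell_i,\hat\ell_i$ be the labels of $c_i,\hat c_i$. The set $\mathcal F=\{i:\ell_i\ne\hat\ell_i\}$ is contained in $\mathcal A$. The next lemma bounds the load when claims outside $\mathcal F$ are used with weight $p$ and claims in $\mathcal F$ with weight $q$.

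**Lemma 2.** *For $0\le q\le p\le1$,*
$$p\,\gamma\Big(\frac1N\sum_{i\notin\mathcal F}c_i\Big)+q\,w_+\frac{|\mathcal F|}N\le ap+bq+\eta .$$

We give two ways to acknowledge the recorded labels. The first uses universal hashing [8], is cheap to compute, and works for every $N$.

Fix integers $h\ge1$ and $n\ge\max\{h,\log|\mathcal L|,\log N\}$. Identify the labels with distinct elements of $\mathbb F_{2^n}$, and give the agents distinct elements $e_i$ of this field. After Algorithm 1, the coordinator broadcasts independent uniform $\xi,\zeta\in\mathbb F_{2^n}$. For each $i$, it also broadcasts the first $h$ bits of $(\xi+\zeta e_i)\hat\ell_i$. Agent $i$ implements $\rho c_i$ if its own label gives the same $h$ bits, and $0$ otherwise.

**Proposition 1.** *With $\rho=\big(a+b2^{-h}+\eta+w_+/\sqrt{\delta N}\big)^{-1}$, this scheme is $\delta$-safe. It adds $hN+2n$ bits to Algorithm 1, and $\mathcal U_{\mathcal H}(\theta)\ge\rho J(\mathcal A)-4\eta$ with probability one. If the labels $\hat\ell_i$ are broadcast in full instead, the scheme is $0$-safe with $\rho=1/(a+\eta)$, and the same utility bound holds.*

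The optimal scheme also rejects some correct labels, which saves bits. It rests on the following form of channel simulation (cf. [12]), which needs no shared randomness.

**Proposition 2.** *Let $Q$ and $(Q_\ell)_{\ell\in\mathcal L}$ be finitely many distributions on a finite set $\mathcal W$, with $Q_\ell\ll Q$, and let $\eta,\delta\in(0,1)$. For all large $N$, a coordinator holding any $\hat\ell\in\mathcal L^N$ can broadcast at most $\sum_iD(Q_{\hat\ell_i}\|Q)+\eta N$ bits that determine random symbols $W_1,\dots,W_N$ with the following property. For any fixed maps $f_i$ from $\mathcal W$ to a Euclidean unit ball, put $\bar f=\frac1N\sum_if_i(W_i)$ and $\mu=\frac1N\sum_i\mathbb E_{Q_{\hat\ell_i}}f_i$. Then*
$$\|\mathbb E\bar f-\mu\|\le\eta,\qquad\Pr[\|\bar f-\mu\|>2\eta]\le\delta .$$

We apply this with $\mathcal W$ the set of subsets of $\mathcal L$. Under $Q$, each label is included independently with probability $q$. Under $Q_\ell$, label $\ell$ is included with probability $\rho$ instead. Hence $D(Q_\ell\|Q)=\mathrm{kl}(\rho\|q)$.

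> **Algorithm 2: Acknowledged primal-dual allocation, with parameters $\rho,q,\eta$.**
>
> 1. Run Algorithm 1.
> 2. If $\rho<1/(a+b)$, every agent implements $\rho c_i$ and the algorithm stops.
> 3. Otherwise, the coordinator uses Proposition 2 to broadcast sets $W_1,\dots,W_N$. Agent $i$ implements $c_i$ if $\ell_i\in W_i$, and $0$ otherwise.

### 4.1 Performance Analysis

Our main result consists of the next two theorems.

**Theorem 1 (Achievability).** *Fix a system satisfying H1–H2, $\alpha\in(0,1]$, $r\ge0$, $0\le\rho<\rho^\star(r)$ and $\varepsilon,\delta\in(0,1)$. There are parameters $q,\eta$ and a constant $B_0$ such that, for all large $N$, Algorithm 2 is $\delta$-safe and broadcasts at most $rN+B_0$ bits. For every instance and every attack,*
$$\mathbb E\,\mathcal U_{\mathcal H}(\theta)\ge\rho J(\mathcal A)-\varepsilon .$$
*If $\rho<1/(a+b)$, the algorithm is deterministic and $0$-safe, and it broadcasts at most $B_0$ bits.*

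The converse uses the linear system with $d=T+1$,
$$\mathcal K=\{x:x_t\le1\ \ \forall t\in[T]\},\qquad\mathcal D=[-w_-,w_+]^T\times[0,1]. \tag{4}$$

**Theorem 2 (Converse).** *Let $\rho\in[0,1]$. Suppose a $\delta$-safe algorithm for system (4) broadcasts $B$ bits. Suppose also that, when there is no attack, its expected average utility is at least $\rho\,\mathrm{OPT}-\varepsilon$ on every instance. Put*
$$\Delta=\varepsilon+\frac{2w^{3/2}}{\sqrt T}+4w\sqrt{\frac{\ln(T+1)}N}.$$
*Then*
$$\rho\le\rho^\star(B/N)+w\delta+\Delta. \tag{5}$$
*If $\delta=0$, then also*
$$\rho\le\frac1{a+b}+\frac{w\,(1+B/N)}{T\log(1/\alpha_0)}+\Delta. \tag{6}$$

Let $N\to\infty$, and then let $T\to\infty$ and $\varepsilon,\delta\to0$. Theorems 1 and 2 and Proposition 1 give the supremum of the ratios that can be guaranteed on all systems with parameters $w_\pm$:

| Broadcast bits | Probability of infeasibility | Optimal ratio |
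|---|---|---|
| $o(N)$ | zero or arbitrarily small | $1/(a+b)$ |
| $rN+o(N)$ | arbitrarily small | $\rho^\star(r)$ |
| $o(Nd)$ | zero | $1/(a+b)$ |
| unlimited | zero or arbitrarily small | $1/a$ |

Every ratio below $1/a$ is attainable with $\delta=0$ and $O(Nd)$ bits, so the order of $B$ in (6) is tight.

The first row covers every price-based method whose total broadcast is sublinear in $N$, whichever robust estimator it uses. For $\alpha\ge\alpha_0$ its ratio is $1/w_+$. Agents achieve this with no communication by dividing their preferred consumption by $w_+$.

When $w_-=0$, ratio $1-\varepsilon$ costs $\log(b/\varepsilon)+o(1)$ bits per agent as $\varepsilon\to0$. The hashing scheme is within $1+o(1)$ bits of this. In particular, the value of the robust model can then be attained to any accuracy, even if most uplinks are compromised.

The model of [2] does not allow suspected agents to be denied resources. Step 2 of Algorithm 2 respects this restriction, while Step 3 lets agents fall back to their baseline. Inequality (11) below shows that some such curtailment is necessary: above the ratio $1/(a+b)$, impersonated agents must on average consume less than agents who were heard.

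### 4.2 Optimal Utility of a Given Population

Formula (3) is a worst case over instances. We now fix a finite public catalog $\mathcal S$ of types $(u_s,\mathcal C_s)$ and consider only instances drawn from it.

Let $P$ be a distribution on $\mathcal S$. A *policy* consists of distributions $(Q_s)_{s\in\mathcal S}$ on a finite set $\mathcal W$ and decisions $x(s,\cdot):\mathcal W\to\mathcal C_s$. Let $S\sim P$ be a reported type and let $W\sim Q_S$ be the signal issued for it. The policy is *admissible* for $P$ if
$$\mathbb E\,x(S',W)\in\mathcal K$$
for every true type $S'$ that is conditionally independent of $W$ given $S$ and satisfies $\Pr[S'\ne S]\le\alpha$. Define
$$V(P,r)=\sup\big\{\mathbb E\,u_S(x(S,W)):\ \text{the policy is admissible for }P,\ \ I(S;W)\le r\big\}.$$

**Theorem 3.** *The function $V(P,\cdot)$ is continuous on $[0,\infty)$, and the following hold.*

1. *For all $r\ge0$ and $\varepsilon,\delta\in(0,1)$, and all large $N$, there is a single $\delta$-safe algorithm that broadcasts at most $(r+\varepsilon)N$ bits and has the following property. On every unattacked instance, its expected average utility is at least $V(P,r)-\varepsilon$, where $P$ is the empirical type distribution.*
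2. *If the types are i.i.d. with law $P$ and there is no attack, every $\delta$-safe algorithm that broadcasts $B$ bits has expected average utility at most $V(P,B/N)+w(\delta+2/\sqrt N)$.*

At rate zero, this identifies the problem that a price-based method should solve.

**Corollary 1.** *We have*
$$V(P,0)=\max_{x_s\in\mathcal C_s}\Big\{\sum_sP(s)u_s(x_s):\ \sum_sP'(s)x_s\in\mathcal K\ \text{ for all }P'\text{ with }\tfrac12\|P'-P\|_1\le\alpha\Big\}. \tag{7}$$
*Suppose $g_t(x)=\langle h_t,x\rangle-1$. For each optimal solution of (7), there are prices $\mu_t\ge0$, floors $\underline y_t$ and caps $\overline y_t$ such that every $x_s$ with $P(s)>0$ maximizes*
$$u_s(x)-\sum_t\mu_t\max\{\langle h_t,x\rangle,\underline y_t\}\quad\text{over }x\in\mathcal C_s\text{ with }\langle h_t,x\rangle\le\overline y_t\ \ \forall t .$$

The reserve in (7) depends on the spread of the chosen allocations, whereas the reserve in [1, 2] depends on the diameters of the sets $\mathcal C_i$.

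## 5 Conclusions

Under uplink attacks, the utility that can be allocated safely is governed by the length of the trusted broadcast. We determined this dependence in the worst case for general convex constraints, and for each population with finitely many types. The exactly optimal codes have a large overhead that is independent of $N$, so Proposition 1 is the version suited to implementation. Our guarantees concern the final allocation. Feasibility of the intermediate iterates and attacks on the broadcast are not treated here.

## Appendix A: Proof of Lemma 1

Comparing a best response with $0$ gives $\langle\tilde\lambda^{(k)},\theta_i^{(k)}\rangle\le u_i(\theta_i^{(k)})\le1$. Hence messages from $\mathcal H$ are never reset, and $c_i=\hat c_i$ on $\mathcal H$. Also, $\gamma(\frac1N\sum_i\hat c_i)=\sigma\gamma(\bar z)\le1$.

For any $\theta_i^\star\in\mathcal C_i$, the best-response property gives
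$$\mathcal U_{\mathcal H}(\theta^{(k)})\ge\mathcal U_{\mathcal H}(\theta^\star)+\Big\langle\tilde\lambda^{(k)},\frac1N\sum_{i\in\mathcal H}(\theta_i^{(k)}-\theta_i^\star)\Big\rangle. \tag{8}$$
For any $x\in\mathcal K$ with $\|x\|\le R$, the rounding bound and the definition of $\Lambda$ give
$$\langle\tilde\lambda^{(k)},z^{(k)}-x\rangle\ge\langle\lambda^{(k)},z^{(k)}\rangle-\tau^{(k)}-2\eta .$$

If $\theta^\star$ attains $J_{\rm rob}$, take $x=\frac1N(\sum_{\mathcal H}\theta_i^\star+\sum_{\mathcal A}y_j^{(k)})\in\mathcal K$. The inner product in (8) then equals $\langle\tilde\lambda^{(k)},z^{(k)}-x\rangle$.

If $\theta^\star$ attains $J_{\rm del}$, take $x=\frac1N\sum_{\mathcal H}\theta_i^\star\in\mathcal K$. Since $\langle\tilde\lambda^{(k)},y_j^{(k)}\rangle\le1$, the inner product in (8) is at least $\langle\tilde\lambda^{(k)},z^{(k)}-x\rangle-|\mathcal A|/N$.

Together, the two cases give
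$$\mathcal U_{\mathcal H}(\theta^{(k)})\ge J(\mathcal A)+\langle\lambda^{(k)},z^{(k)}\rangle-\tau^{(k)}-2\eta .$$
Put $s=\max\{1,\gamma(\bar z)\}$ and $j=J(\mathcal A)-3\eta\le1$. Concavity and Fact 1 yield $\mathcal U_{\mathcal H}(\bar\theta)\ge j+s-1\ge sj$. Finally, since $|\mathcal U_{\mathcal H}|\le1$,
$$\mathcal U_{\mathcal H}(c)\ge\sigma\,\mathcal U_{\mathcal H}(\bar\theta)\ge\mathcal U_{\mathcal H}(\bar\theta)/s-\eta\ge j-\eta.\qquad\blacksquare$$

## Appendix B: Proofs of Lemma 2 and Proposition 1

*Lemma 2.* Put $\phi=|\mathcal F|/N\le\alpha$ and write
$$\sum_{i\notin\mathcal F}c_i=\sum_{i}\hat c_i+\sum_{i\in\mathcal F}(-\hat c_i)+\sum_{i\notin\mathcal F}(c_i-\hat c_i).$$
By sublinearity and Lemma 1, $\gamma(\frac1N\sum_{i\notin\mathcal F}c_i)\le1+\phi w_-+\eta$. By H2, this gauge is also at most $(1-\phi)w_+$. The left side in Lemma 2 is therefore at most
$$\eta+p\min\{1+\phi w_-,\ (1-\phi)w_+\}+q\phi w_+ .$$
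The two terms in the minimum agree at $\phi=\alpha_0$. The expression is nondecreasing up to that point, and it is nonincreasing afterwards because $q\le p$. Its maximum on $[0,\alpha]$ is attained at $\bar\alpha$ and equals $\eta+ap+bq$. $\blacksquare$

*Proposition 1.* Condition on the run of Algorithm 1. This fixes all labels before $\xi,\zeta$ are drawn. Agents outside $\mathcal F$ always accept. An agent $i\in\mathcal F$ accepts exactly when the first $h$ bits of $(\xi+\zeta e_i)(\ell_i-\hat\ell_i)$ vanish. These field elements are uniform and pairwise independent.

By Chebyshev's inequality, with probability at least $1-\delta$, at most $2^{-h}|\mathcal F|+\sqrt{N/\delta}$ members of $\mathcal F$ accept. On this event, Lemma 2 with $p=1$ and $q=2^{-h}$ bounds the gauge of the load by $\rho(a+b2^{-h}+\eta+w_+/\sqrt{\delta N})=1$. With full labels, no member of $\mathcal F$ accepts, and we take $q=0$. In both cases every $i\in\mathcal H$ implements $\rho c_i$, so Lemma 1 gives the utility bound. $\blacksquare$

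## Appendix C: Proof of Proposition 2

Put $\nu=\eta/4$. Split the agents into blocks of size $m$, the last of which may be shorter. Here $m$ is a large constant that does not depend on $N$ or $\hat\ell$.

For one block, let $\Pi$ be the product of its distributions $Q_{\hat\ell_i}$. Let $F$ be the likelihood ratio of $\Pi$ to the corresponding power of $Q$. Let $\kappa$ be the sum of $D(Q_{\hat\ell_i}\|Q)$ over the block, and put $t=2^{\kappa+\nu m}$. Under $\Pi$, the variable $\log F$ has mean $\kappa$ and variance $O(m)$, uniformly in the labels. Hence $\Pi(F>t)\le\nu$ for large $m$.

The coordinator scans a list of independent samples from $Q^m$, truncated to the length of the block. It accepts each sample with probability $\mathbf 1\{F\le t\}F/t$ and selects the first accepted one. If none of the first $\lceil t2^{\nu m}\rceil$ samples is accepted, it selects the first sample.

Each trial succeeds with probability $\Pi(F\le t)/t\ge1/(2t)$, and an accepted sample has law $\Pi(\cdot\mid F\le t)$. The probability that none is accepted is at most $\exp(-2^{\nu m}/2)\le\nu$ for large $m$. So the selected sample is within total variation distance $2\nu$ of $\Pi$. Taking its entries as the $W_i$ gives $\|\mathbb E\bar f-\mu\|\le4\nu=\eta$.

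The selected index, preceded by its length, takes $\kappa+2\nu m+O(\log m)\le\kappa+3\nu m$ bits. The coordinator also broadcasts $L=\lceil2/(\delta\eta^2)\rceil$ independent lists, which are assigned to the blocks cyclically. Each list has a fixed length $2^{O(m)}$, so their cost does not depend on $N$. This gives the stated bit count for large $N$.

For large $N$, each list serves at most $2N/L$ agents. Groups served by different lists are independent, so $\mathbb E\|\bar f-\mathbb E\bar f\|^2\le2/L$. Chebyshev's inequality completes the proof. $\blacksquare$

## Appendix D: Proof of Theorem 1

Suppose $\rho<1/(a+b)$. Lemma 2 with $p=q=1$ bounds the gauge of the load by $\rho(a+b+\eta)$, which is at most $1$ for small $\eta$. By Lemma 1, the utility is at least $\rho J(\mathcal A)-4\eta$.

Now suppose $1/(a+b)\le\rho<\rho^\star(r)$. By (3) and continuity, there is $q\in(0,\rho)$ with $a\rho+bq<1$ and $\mathrm{kl}(\rho\|q)<r$. Choose $\eta\le\varepsilon/5$ so small that
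$$\mathrm{kl}(\rho\|q)+\eta\le r,\qquad a\rho+bq+\eta+2\eta R/R_0\le1 .$$
The first inequality gives the bit count.

Condition on the run of Algorithm 1, after which no uplink is used. Apply Proposition 2 to $f_i(W)=\mathbf 1\{\ell_i\in W\}c_i/R$. With probability at least $1-\delta$, the load is within distance $2\eta R$ of
$$\frac\rho N\sum_{i\notin\mathcal F}c_i+\frac qN\sum_{i\in\mathcal F}c_i .$$
By Lemma 2 and the second inequality, the load then lies in $\mathcal K$.

Next apply Proposition 2 to $f_i(W)=\mathbf 1\{i\in\mathcal H,\ \ell_i\in W\}u_i(c_i)$. Since $\mathcal H\cap\mathcal F=\emptyset$,
$$\mathbb E\,\mathcal U_{\mathcal H}(\theta)\ge\rho\,\mathcal U_{\mathcal H}(c)-\eta\ge\rho J(\mathcal A)-5\eta.\qquad\blacksquare$$

## Appendix E: Proof of Theorem 2

**A random instance.** Put $\pi=1-\alpha_0=(1+w_-)/w$. Let $\beta_{it}$, for $i\in[N]$ and $t\in[T]$, be independent Bernoulli variables with mean $\pi$. Set $v_{it}=w_+$ if $\beta_{it}=1$, and $v_{it}=-w_-$ otherwise. Then $\mathbb Ev_{it}=1$. Agent $i$ has $\mathcal C_i=\{z(v_i,1):0\le z\le1\}$, and its utility is the last coordinate $z$.

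Let $X_i=(\beta_i,\omega_i)$, and let $M$ be the transcript without attack. Write the final choice of $z$ by agent $i$ as $Z_i=\varphi_i(X_i,M)$. Let $X_i'=(\beta_i',\omega_i')$ be a copy of $X_i$ that is independent of everything else, and put $Z_i'=\varphi_i(X_i',M)$. Define
$$p=\frac1N\sum_i\mathbb EZ_i,\qquad q=\frac1N\sum_i\mathbb EZ_i' .$$

Let $e=\max_t(\frac1N\sum_iv_{it}-1)_+$. The common choice $z=1/(1+e)$ is feasible, so $\mathrm{OPT}\ge1-e$. Hoeffding's lemma and the sub-Gaussian maximal inequality give $\mathbb Ee\le w\sqrt{\ln(T+1)/(2N)}$. Hence
$$p\ge\rho-\varepsilon-w\sqrt{\ln(T+1)/(2N)}. \tag{9}$$

**The information constraint.** The $X_i$ are independent, so $\sum_iI(X_i;M)\le B$. The quantity $I(X_i;M)$ is the relative entropy between the laws of $(X_i,M)$ and $(X_i',M)$. Apply data processing to the test that outputs $1$ with probability $\varphi_i$. This gives $\mathrm{kl}(\mathbb EZ_i\|\mathbb EZ_i')\le I(X_i;M)$. By joint convexity,
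$$\mathrm{kl}(p\|q)\le B/N. \tag{10}$$

**The attack on resource $t$.** Mark each agent independently with probability $\kappa=\bar\alpha/\alpha_0\le1$. Let $\mathcal A_t$ be the set of marked agents with $\beta_{it}=0$. Its size is binomial with mean $\bar\alpha N$. Let $X_i''$ be fresh independent samples from the law of $X_i'$ conditioned on $\beta_{it}'=1$.

Attack the first $\lfloor\bar\alpha N\rfloor$ members of $\mathcal A_t$, or all of them if there are fewer. Their true data are $X_i''$, and the attacker runs the honest program with data $X_i$ in their place. All other agents have true data $X_i$. The transcript of this run is $M$.

Conditionally on the marks and all the $\beta$ vectors, this is a fixed instance under a legitimate attack, with correctly distributed tapes. The load on resource $t$ therefore exceeds $1$ with probability at most $\delta$. It never exceeds $w$, so its mean is at most $1+w\delta$.

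Compare this load with
$$L_t=\frac1N\sum_{i\notin\mathcal A_t}v_{it}Z_i+\frac{w_+}N\sum_{i\in\mathcal A_t}\varphi_i(X_i'',M).$$
Each unattacked member of $\mathcal A_t$ accounts for a difference of at most $w/N$. The expected number of such members is at most $\sqrt N/2+1\le2\sqrt N$. Thus $\mathbb EL_t\le1+w\delta+2w/\sqrt N$.

Averaging over the marks and removing the conditioning in $X_i''$ gives
$$\mathbb EL_t=\frac1N\sum_i\mathbb E[\xi_{it}Z_i+\zeta_{it}Z_i'],$$
where
$$\xi_{it}=v_{it}+\kappa w_-(1-\beta_{it}),\qquad\zeta_{it}=\kappa w_+(1-\beta_{it})\beta_{it}'/\pi .$$
These coefficients have means $a$ and $b$. Their standard deviations are at most $w^{3/2}$, because $w>1$ and $1/\pi\le w$. They are also independent across $t$. Since $0\le Z_i\le1$, whatever the dependence between $Z_i$ and the coefficients,
$$\mathbb E\Big[Z_i\cdot\frac1T\sum_t\xi_{it}\Big]\ge a\,\mathbb EZ_i-\mathbb E\Big|\frac1T\sum_t\xi_{it}-a\Big|\ge a\,\mathbb EZ_i-\frac{w^{3/2}}{\sqrt T}.$$
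The same bound holds for $Z_i'$, $\zeta_{it}$ and $b$. Averaging the bound on $\mathbb EL_t$ over $t$ yields
$$ap+bq\le1+\Delta',\qquad\Delta'=w\delta+\frac{2w}{\sqrt N}+\frac{2w^{3/2}}{\sqrt T}. \tag{11}$$

**Proof of (5).** Put $(p',q')=(p,q)/(1+\Delta')$. Then $ap'+bq'\le1$, and $\mathrm{kl}(p'\|q')\le B/N$ by (10) and data processing.

We claim that $p'\le\rho^\star(B/N)$. This is clear if $p'\le1/(a+b)$. Otherwise,
$$0<q'\le\frac{1-ap'}b<p',$$
where $q'>0$ because the divergence is finite. The function $\mathrm{kl}(p'\|\cdot)$ decreases on $(0,p']$, so $\mathrm{kl}(p'\|(1-ap')/b)\le B/N$. This proves the claim. Hence $p\le\rho^\star(B/N)+\Delta'$, and (9) gives (5).

**Proof of (6).** Let $\sigma_{it}(m)$ be the maximum of $\varphi_i(X,m)$ over the values $X=(\beta,\omega)$ of positive probability with $\beta_t=1$.

Fix a value of positive probability of $(X_1,\dots,X_N)$, the marks, and $M=m$. In the attack above, give each attacked agent the vector $\beta$ that attains $\sigma_{it}(m)$, and let the attacker simulate the fixed $X_i$. This is a fixed instance and attack. With positive probability, the other agents' tapes take their fixed values, the transcript is $m$, and the attacked agents' tapes attain the maxima. Since $\delta=0$, the resulting load is at most $1$.

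The bound $\mathbb EL_t\le1+2w/\sqrt N$ therefore remains true with $\sigma_{it}(M)$ in place of $\varphi_i(X_i'',M)$. Now use $\sigma_{it}(M)\ge Z_i-(Z_i-\sigma_{it}(M))_+$. The coefficient of $Z_i$ becomes $\xi_{it}+\kappa w_+(1-\beta_{it})$, which lies in $[-w_-,w_+]$ and has mean $a+b$. Averaging over $t$ as before gives
$$(a+b)p\le1+\frac{2w}{\sqrt N}+\frac w{\sqrt T}+\frac w{NT}\sum_i\mathbb E\,\Gamma_i(X_i,M), \tag{12}$$
where
$$\Gamma_i(X,m)=\sum_t(\varphi_i(X,m)-\sigma_{it}(m))_+=\int_0^1\mathbf 1\{\varphi_i(X,m)>\tau\}\,n_{i\tau}(m)\,d\tau$$
and $n_{i\tau}(m)=|\{t:\sigma_{it}(m)\le\tau\}|$.

Put $c=\log(1/\alpha_0)$. The event $\varphi_i(X_i',m)>\tau$ forces $\beta_{it}'=0$ for every $t$ with $\sigma_{it}(m)\le\tau$. Its probability is thus at most $2^{-cn_{i\tau}(m)}$. By Jensen's inequality, for every $m$,
$$\mathbb E\,2^{c\Gamma_i(X_i',m)}\le\int_0^1\Big(1+2^{cn_{i\tau}(m)}\Pr[\varphi_i(X_i',m)>\tau]\Big)\,d\tau\le2 .$$
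The variational inequality $\mathbb E_PF\le D(P\|Q)+\log\mathbb E_Q2^F$ now gives $c\,\mathbb E\,\Gamma_i(X_i,M)\le I(X_i;M)+1$. Substituting this in (12), and using $a+b\ge1$ and (9), proves (6). $\blacksquare$

## Appendix F: Proof of Theorem 3

Two observations are used repeatedly. Dividing all decisions by $1+e$ lowers the expected utility by at most $e$. Changing the joint law of a type and a signal by $e$ in $\ell_1$ changes the expected utility by at most $e$, and the gauge of the expected decision by at most $we$.

**Continuity.** Mixing two policies with an independent coin, which is included in $W$, shows that $V(P,\cdot)$ is concave. It is bounded, so it is continuous on $(0,\infty)$. Given a policy with $I(S;W)\le r$, replace $W$ by an independent copy. By Pinsker's inequality, the laws of $(S,W)$ and of every $(S',W)$ change by at most $\sqrt{2r\ln2}$ in $\ell_1$. Rescaling gives $V(P,0)\le V(P,r)\le V(P,0)+(1+w)\sqrt{2r\ln2}$.

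**Part 2.** Let $S_1,\dots,S_N$ be the types, and let $j$ be an independent uniform index. Set $S=S_j$ and $W=(j,\omega_j,M)$. Let $x(s,W)$ be the decision of agent $j$ when it has type $s$, tape $\omega_j$ and transcript $M$. This policy has the same expected utility as the algorithm, and
$$I(S;W)=\frac1N\sum_iI(S_i;M\mid\omega_i)\le\frac1N\sum_iI(S_i,\omega_i;M)\le\frac BN .$$

Take any kernel from $S$ to $S'$ with $\Pr[S'\ne S]\le\alpha$, and apply it independently to each $S_i$. Attack the first $\lfloor\alpha N\rfloor$ agents with $S_i'\ne S_i$, or all of them if there are fewer. Give these agents the true types $S_i'$. The attacker sends the messages of type $S_i$ with the agent's own tape $\omega_i$, so the transcript is $M$.

The truncation argument of Appendix E and Jensen's inequality give
$$\gamma\big(\mathbb E\,x(S',W)\big)\le1+w(\delta+2/\sqrt N).$$
Dividing the decisions by the right side produces an admissible policy, which proves Part 2.

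**Part 1.** We first transfer policies between nearby populations. Let a policy be admissible for $P$ with $I(S;W)\le r$, and let $\|P'-P\|_1\le\eta<1$. Put
$$Q=(1-\eta)\sum_sP(s)Q_s+\frac{\eta}{|\mathcal S|}\sum_sQ_s,\qquad\psi=\log\frac1{1-\eta}+\eta\log\frac{|\mathcal S|}\eta .$$
Then $D(Q_s\|Q)\le\log(|\mathcal S|/\eta)$ and $\sum_sP(s)D(Q_s\|Q)\le r+\log\frac1{1-\eta}$. Therefore
$$\sum_sP'(s)D(Q_s\|Q)\le r+\psi. \tag{13}$$
The left side also bounds the mutual information under $P'$.

Consider a kernel that changes the type with probability at most $\alpha$ under $P'$. It does so with probability at most $\alpha+\eta$ under $P$. Mixing it with the identity kernel, with weight $\eta/(\alpha+\eta)$ on the identity, makes it legitimate for $P$. The two resulting laws of $(S',W)$ differ by at most $\eta+2\eta/\alpha\le3\eta/\alpha$ in $\ell_1$. So, under $P'$,
$$\gamma\big(\mathbb E\,x(S',W)\big)\le1+3w\eta/\alpha. \tag{14}$$
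Rescaling yields
$$V(P',r+\psi)\ge V(P,r)-4w\eta/\alpha. \tag{15}$$

Fix a finite $\eta$-net, in $\ell_1$, of the distributions on $\mathcal S$. For each net point $P^\circ$, fix a policy that attains $V(P^\circ,r+\psi)$ to within $\eta$. The algorithm is as follows.

1. Agents report their types. An invalid report is replaced by a fixed type.
2. The coordinator announces a net point $P^\circ$ within $\eta$ of the empirical distribution $\hat P$ of the reports.
3. It applies Proposition 2 to the policy of $P^\circ$, with the reports as labels and $Q$ as above.
4. An agent of true type $s_i$ implements $x(s_i,W_i)/(1+C\eta)$, where $C=3w/\alpha+2R/R_0$.

By (13), this takes at most $(r+2\psi+\eta)N+O(1)$ bits. Under any attack, the empirical joint law of reported and true types has disagreement probability at most $\alpha$. Hence (14) and Proposition 2 show that the algorithm is $\delta$-safe. Without attack, its expected utility is at least $V(P^\circ,r+\psi)-(3+C)\eta$. By (15), this is at least $V(\hat P,r)-(3+C+4w/\alpha)\eta$. Since $\psi\to0$ as $\eta\to0$, a small enough $\eta$ completes the proof. $\blacksquare$

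## Appendix G: Proof of Corollary 1

If $I(S;W)=0$, then $W$ is independent of $(S,S')$. Replacing $x(s,W)$ by its mean $x_s\in\mathcal C_s$ preserves admissibility and does not lower the utility. By maximal coupling, the possible laws of $S'$ are exactly the $P'$ with $\frac12\|P'-P\|_1\le\alpha$. This proves (7).

For real numbers $(y_s)$, the $P'$ that maximizes $\sum_sP'(s)y_s$ moves the lowest $\alpha$ mass of $P$ to a largest $y_s$. The tail-mean formula of [16] gives
$$\max_{P'}\sum_sP'(s)y_s=\alpha\max_sy_s+\min_{\underline y\in\mathbb R}\Big\{\sum_sP(s)\max\{y_s,\underline y\}-\alpha\underline y\Big\},$$
and the minimum is attained at an $\alpha$-quantile. Hence (7) is equivalent to the convex program in $(x,\underline y,\overline y)$ with the same objective and the constraints $x_s\in\mathcal C_s$ and
$$\langle h_t,x_s\rangle\le\overline y_t\quad\forall s,t,\qquad\sum_sP(s)\max\{\langle h_t,x_s\rangle,\underline y_t\}+\alpha(\overline y_t-\underline y_t)\le1\quad\forall t .$$
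The origin satisfies the first family of constraints and strictly satisfies the second. By Slater's theorem, the second family has multipliers $\mu_t\ge0$, and every optimal solution maximizes the Lagrangian subject to the remaining constraints. With $\underline y$ and $\overline y$ fixed at their optimal values, the Lagrangian separates over the types, which gives the stated tariff. $\blacksquare$
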